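# The price of few hubs in the metric Tree of Hubs Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much is lost in the Tree of Hubs Location Problem by opening only $p$ hubs instead of letting every node be a hub. Given a flow matrix with a connected graph of flows and a discount factor $0<\alpha\le1$, we consider the worst ratio between the two optimal values over all metric costs. We determine this ratio for every $p$, up to an absolute constant factor, in terms of the multiway normalized cuts of the graph of flows. We also show that it is at most $(1+204\sigma_p/p)/\alpha$ when $p\ge204\sigma_p$, where $\sigma_p$ is the sum of the positive parts of the $p$ largest eigenvalues of the normalized flow matrix. For $\alpha=1$, the order of the error term cannot be improved in general. Finally, we obtain a polynomial time approximation scheme for the metric Optimum Communication Spanning Tree Problem on every class of flow matrices that has, for each $\varepsilon>0$, a bounded number of normalized eigenvalues above $\varepsilon$. This covers flows of bounded rank and dense flows.

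*Keywords:* Hub location; Spanning trees; Normalized cuts; Approximation schemes

## 1. Introduction

Hub networks concentrate traffic at a few transshipment points, so that many origins and destinations can share a small number of links. In the Tree of Hubs Location Problem (THLP) of Contreras et al. (2010), $p$ hubs are joined by a tree and every other node is attached to one hub. The total routing cost is minimized, with a discount factor $\alpha$ on the links between hubs. A path based formulation was given by Contreras et al. (2009), and a Benders decomposition by Martins de Sá et al. (2013). Kuroki and Matsui (2018) approximated the allocation subproblem on a given star of hubs.

When every node may be a hub, the THLP becomes the Optimum Communication Spanning Tree Problem (OCSTP) of Hu (1974). When $\alpha=1$, it asks for the best *$p$-star*, that is, the best spanning tree with at most $p$ internal nodes. For metric costs and uniform flows, Wu et al. (2000b) proved that some $p$-star is within a factor $(p+3)/(p+1)$ of the best spanning tree, and derived a polynomial time approximation scheme (PTAS). Schemes were later obtained for product flows (Wu et al., 2000a). In the metric case they are also known for sum flows, for source–destination flows and for some flows with a fixed number of sources (Ravelo and Ferreira, 2015, 2017, 2019). Each of these results uses a particular form of the flow matrix.

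In this paper we ask how many hubs an *arbitrary* flow matrix needs. More precisely, we study the *price of $p$ hubs*: the largest ratio, over all metric costs, between the optimal values with $p$ hubs and with $n$ hubs. To our knowledge, this question has not been considered for general flows.

The answer lies in the *graph of flows*, which Contreras et al. (2010) introduce in order to assume that it is connected. Under the same assumption, we show that the price is determined by how well connected this graph is.

- For every $p<n$ and $0<\alpha\le1$, the price is within an absolute constant factor of $\max\{1,\Phi_p/\alpha\}$. The parameter $\Phi_p$ measures how easily more than $p$ groups of nodes can be separated in the graph of flows (Proposition 6).
- If $p\ge204\sigma_p$, the price lies between $(1-p/n)/\alpha$ and $(1+204\sigma_p/p)/\alpha$ (Proposition 8). For flows of rank at most $r$ and $\alpha=1$, this gives $1+O(r/p)$ when $p\ge 408r$, and this order is best possible.
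- The metric OCSTP has a PTAS on every class of flows with boundedly many normalized eigenvalues above each $\varepsilon>0$ (Proposition 10). The same holds for the metric THLP with $\alpha=1$ and $p$ part of the input.

The last result covers the metric versions of all the cases listed above, as well as all flows of bounded rank and dense flows with no algebraic structure. For uniform and product flows, the earlier constants are better than ours.

The cut parameters that we use are those of normalized cuts and higher order Cheeger inequalities (Shi and Malik, 2000; Daneshgar and Javadi, 2012; Lee et al., 2014). The algorithm for a fixed number of hubs follows ideas developed for graph partitioning by Barak et al. (2011) and Guruswami and Sinop (2011).

Section 2 introduces the notation, and Section 3 gives lower bounds on the price. Upper bounds in terms of cuts and of eigenvalues are proved in Sections 4 and 5. Section 6 presents the approximation schemes, and Section 7 closes with some open questions.

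## 2. Description of the problem

Let $N=\{1,\dots,n\}$, and let $W_{ij}\ge0$ be the flow from $i$ to $j$, where $i=j$ is allowed. Put $w_{ij}=W_{ij}+W_{ji}$. The graph of flows has an edge $\{i,j\}$ whenever $w_{ij}>0$, and we assume that it is connected. The total flow sent and received by $i$ is $v_i=\sum_jw_{ij}>0$. For $X,Y\subseteq N$, we write

$$w(X,Y)=\sum_{i\in X}\sum_{j\in Y}w_{ij},\qquad v(X)=\sum_{i\in X}v_i,\qquad \delta(X)=w(X,N\setminus X),\qquad I(X)=w(X,X).$$

Thus $v(X)=\delta(X)+I(X)$. For nonempty $X$, the fraction of its traffic that crosses its boundary is $\phi(X)=\delta(X)/v(X)$.

Unless otherwise stated, the costs are *metric*: they are nonnegative and symmetric, $c_{ii}=0$, and the triangle inequality holds. A solution consists of a set $H$ of $p$ hubs, a *small tree* $\tau$ on $H$, and an allocation $a:N\to H$ that fixes every hub. Its cost is

$$\sum_{i\in N}v_i\,c_{i\,a(i)}+\alpha\sum_{e\in\tau}c_e\,\delta(S_e),\tag{1}$$

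where $S_e$ is the set of nodes allocated to one side of $e$, and $0<\alpha\le1$. We allow $1\le p\le n$ and denote the optimal value by $\mathrm{Opt}_p$. Turning a non-hub node into a hub, linked to its former hub, does not increase (1). Hence $\mathrm{Opt}_p$ is nonincreasing in $p$.

For a spanning tree $T$ of $N$, let $d_T$ be its path metric and let $f_e=\delta(S_e)$ be the flow on its edge $e$. Its communication cost is

$$C(T)=\sum_{i,j}W_{ij}d_T(i,j)=\sum_{e\in T}c_ef_e .$$

The OCSTP minimizes $C(T)$, and $\mathrm{Opt}_n=\alpha\min_TC(T)$. This value is positive unless all costs vanish. For $p<n$, the *price of $p$ hubs* is

$$\Pi_p(W,\alpha)=\sup\left\{\mathrm{Opt}_p/\mathrm{Opt}_n:\ c\text{ metric},\ c\ne0\right\}.$$

We use two cut parameters. In both, $X_1,\dots,X_k$ range over families of disjoint nonempty subsets of $N$:

$$\rho_k=\min_{X_1,\dots,X_k}\ \max_t\phi(X_t),\qquad \Phi_p=\max_{k>p}\ \max_{X_1,\dots,X_k}\ \frac{k-p}{\sum_t\phi(X_t)}.$$

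At most $p$ sets of any such family have $\phi<\rho_{p+1}$. Therefore $1/((p+1)\rho_{p+1})\le\Phi_p\le1/\rho_{p+1}$.

Finally, let $V=\mathrm{diag}(v_i)$. The *normalized flow matrix* $A=V^{-1/2}wV^{-1/2}$ has eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_n\ge-1$. Put $\sigma_k=\sum_{t\le k}\max\{\mu_t,0\}$. Then $\sigma_k$ is nondecreasing and $\sigma_k/k$ is nonincreasing. By the maximum principle of Fan (1949), every positive semidefinite matrix $K$ of rank at most $k$ satisfies

$$\mathrm{tr}(AK)\le\|K\|\,\sigma_k,\tag{2}$$

where $\|\cdot\|$ is the operator norm. Taking for $K$ the orthogonal projection onto the span of the vectors $V^{1/2}\mathbf 1_{X_t}$, we obtain, for disjoint nonempty sets,

$$\sum_{t=1}^k\bigl(1-\phi(X_t)\bigr)\le\sigma_k.\tag{3}$$

## 3. Lower bounds

A group of nodes that trades mostly within itself is cheap to serve if it contains a hub, and expensive otherwise. Both lower bounds place such groups at the leaves of a star.

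**Proposition 1.** *For $1\le p<n$, we have $\Pi_p(W,\alpha)\ge\max\{1,\Phi_p/\alpha\}$.*

**Proof.** The bound $1$ follows from monotonicity. Let $X_1,\dots,X_k$ attain $\Phi_p$, and let $X_0$ contain the remaining nodes. Put $\ell_0=0$ and $\ell_t=1/v(X_t)$ for $t\ge1$. If $X_0$ is empty, reset $\ell_t=0$ for one set with largest $v(X_t)$. Define $c_{ij}=\ell_s+\ell_t$ for $i\in X_s$, $j\in X_t$ and $s\ne t$, and $c_{ij}=0$ inside each set.

Connect each set internally, and join all the other sets to the nonempty one with $\ell_t=0$. This tree shows that $\mathrm{Opt}_n\le\alpha\sum_{t\ge 1}\phi(X_t)$.

With $p$ hubs, at least $k-p$ of the sets $X_1,\dots,X_k$ contain no hub. Each node of such a set $X_t$ is at distance at least $1/v(X_t)$ from every hub. The set thus contributes at least $1$ to the first sum in (1), and $\mathrm{Opt}_p\ge k-p$. □

**Proposition 2.** *For all integers $1\le r\le p$, there is a symmetric flow matrix $W$ of rank $r$ with $\Pi_p(W,1)\ge1+r/(5p)$.*

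**Proof.** Let $t=\lceil(2p+1)/r\rceil$, and split $n=rt$ nodes into $r$ blocks of size $t$. Put $w_{ij}=1+\eta$ inside each block, including the diagonal, and $w_{ij}=\eta>0$ otherwise. Let $W=w/2$. All nodes have the same $v_i=v$ and the same $\phi(\{i\})=\phi$, and $\phi\to1-1/t$ as $\eta\to0$.

Let the cost of an edge be the number of its ends different from node $n$, and put $k=n-1\ge2p$. The star centered at $n$ gives $\mathrm{Opt}_n\le k\phi v$. In any solution, the links at a node $i<n$ carry at least $\phi v$, and they carry $v$ if $i$ is not a hub. Hence $\mathrm{Opt}_p\ge k\phi v+(k-p)(1-\phi)v$.

The ratio is therefore at least $1+(1-\phi)/(2\phi)$. As $\eta\to0$, this tends to $1+1/(2t-2)\ge1+r/(4p)$. □

## 4. Upper bounds from normalized cuts

In this section and the next, $T$ is an optimal solution of the OCSTP, $d=d_T$ and $C=C(T)$. We may assume that $c_{ij}>0$ for $i\ne j$, since optimal values are continuous in $c$. For any $S\subseteq N$, $\delta(S)$ is at most the sum of the flows $f_e$ on the edges of $T$ leaving $S$.

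### 4.1. Two auxiliary results

The first result is a form of the duality between packing and covering subtrees (see Bárány et al., 1986). We include its short proof.

**Proposition 3.** *Let $b$ be a real function on the nonempty subsets of $N$ such that $\sum_tb(X_t)\le p$ for every disjoint family. Then there is $y\in\mathbb R_+^N$ with $y(N)\le p$ and $y(S)\ge b(S)$ for the node set $S$ of every subtree of $T$. If $b$ is integer valued, $y$ can be chosen integer.*

**Proof.** Root $T$. Let $g(u)$ be the maximum of $\sum_tb(X_t)$ over disjoint, possibly empty, families of sets of descendants of $u$, with $u$ included. Define $y_u$ as $g(u)$ minus the sum of $g$ over the children of $u$. Then $y\ge0$ and $y(N)=g(\text{root})\le p$.

If $S$ is a subtree with top node $u$, then $y(S)=g(u)-\sum_{u'}g(u')$, where $u'$ ranges over the nodes outside $S$ whose parent is in $S$. The set $S$ together with optimal families for the nodes $u'$ is a feasible family for $u$. Hence $y(S)\ge b(S)$. □

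The second result turns a good $p$-median of $T$ into a good tree of hubs.

**Proposition 4.** *Let $1\le|H|\le p$ and $M=\sum_iv_i\,d(i,H)$. Then $\mathrm{Opt}_p\le M+8\alpha(C+M)$.*

**Proof.** Gupta (2001) proved that, for any subset $H$ of the nodes of a weighted tree, there is a weighted tree $\tau$ on $H$ with $d\le d_\tau\le8d$ on $H\times H$. Use $\tau$ as the small tree, and allocate each node to a hub that is nearest for $d$.

Since $c\le d$, the first sum in (1) is at most $M$. The second sum is at most $8\sum_{i,j}W_{ij}\bigl(d(i,H)+d(i,j)+d(j,H)\bigr)=8(C+M)$. □

### 4.2. A first bound

**Proposition 5.** *For $1\le p<n$, we have $\Pi_p(W,\alpha)\le8+(8+1/\alpha)/\rho_{p+1}$.*

**Proof.** Apply Proposition 3 with $b(X)=1$ if $\phi(X)<\rho_{p+1}$, and $b(X)=0$ otherwise. Let $H$ be the support of the integer vector $y$. Then $1\le|H|\le p$, because $b(N)=1$. Every subtree $S$ that avoids $H$ satisfies $v(S)\le\delta(S)/\rho_{p+1}$.

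For $s\ge0$, apply this inequality to the components of $L_s=\{i:d(i,H)>s\}$. It shows that $\rho_{p+1}v(L_s)$ is at most the total flow on the edges with exactly one end in $L_s$. An edge $e$ has this property for a set of values $s$ of measure at most $c_e$. Integrating over $s$ gives $M\le C/\rho_{p+1}$, and Proposition 4 applies. □

The easy side of the higher order Cheeger inequality is $\rho_k\ge(1-\mu_k)/2$ (see Lee et al., 2014). It yields the computable bound

$$\Pi_p(W,\alpha)\le8+\frac{16+2/\alpha}{1-\mu_{p+1}}.$$

Propositions 1 and 5 can be a factor of order $p$ apart, for instance when the flows form $p+1$ identical, weakly linked blocks. We next show that Proposition 1 always gives the correct order.

### 4.3. The exact order of the price

**Proposition 6.** *For $1\le p<n$ and $0<\alpha\le1$,*

$$\max\{1,\Phi_p/\alpha\}\ \le\ \Pi_p(W,\alpha)\ \le\ 8+162\,(8+1/\alpha)\,\Phi_p.$$

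*In particular, $\Pi_p(W,\alpha)=\Theta(\max\{1,\Phi_p/\alpha\})$ with absolute constants.*

**Proof.** By Propositions 1 and 4, it suffices to find $H$ with $|H|\le p$ and $M\le162\,\Phi_pC$.

The function $b(X)=1-\Phi_p\phi(X)$ satisfies the hypothesis of Proposition 3, by the definition of $\Phi_p$. We obtain $y\ge0$ with $1\le y(N)\le p$ and

$$(1-y(S))^+\,v(S)\le\Phi_p\,\delta(S)\quad\text{for every subtree }S.\tag{4}$$

Regard the edges of $T$ as segments. For a point $x$ of $T$, let $B(x,t)$ be the set of nodes within distance $t$ of $x$. Serving node $i$ from the nearest unit of mass of $y$ costs

$$D_i=\int_0^\infty\bigl(1-y(B(i,t))\bigr)^+dt .$$

This defines a feasible solution of the standard linear relaxation of the metric $p$-median problem with demands $v_i$. That relaxation has integrality gap at most $3$ (Archer et al., 2003). It is therefore enough to prove

$$\sum_iv_iD_i\le54\,\Phi_pC.\tag{5}$$

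Define $R(x)=\min\{t\ge 0:y(B(x,t))\ge1/2\}$. This function is $1$-Lipschitz, and at each point it equals one of the functions $d(\cdot,j)$. Hence it is piecewise linear on each edge, with slopes $\pm1$.

Let $Z$ be a finite set of points of $T$ that contains no node. Let $f(Z)$ be the sum, over $x\in Z$, of the flow on the edge containing $x$. Let $S_Z(i)$ be the node set of the component of $T\setminus Z$ that contains $i$. Summing (4) over the components gives

$$\sum_iv_i\bigl(1-y(S_Z(i))\bigr)^+\le2\Phi_pf(Z).\tag{6}$$

We apply (6) to two families of sets $Z$. In both, $Z$ contains no node for almost all values of the parameters.

*Large radii.* For $s>0$, take $Z=\{x:R(x)=s\}$. Since the slopes of $R$ are $\pm1$, we have $\int_0^\infty f(Z)\,ds=C$.

Suppose that $R(i)<s$, so that $R<s$ on the whole component of $i$. If this component lies within distance $2s$ of $i$, then $y(S_Z(i))\le y(B(i,3s))$. Otherwise it contains a point $x$ with $d(i,x)=2s$. Then $B(i,R(i))$ and $B(x,R(x))$ are disjoint subsets of $B(i,3s)$, so $y(B(i,3s))\ge1$. In both cases,

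$$\bigl(1-y(B(i,3s))\bigr)^+\le\bigl(1-y(S_Z(i))\bigr)^+.$$

Integrating (6) over $s$ and substituting $t=3s$, we get

$$\sum_iv_i\int_{3R(i)}^\infty\bigl(1-y(B(i,t))\bigr)^+dt\le6\,\Phi_pC.\tag{7}$$

*Small radii.* Let $h(x)$ be the distance from $x$ to a fixed root node. For $s>0$ and $\theta\in(0,1)$, take

$$Z=\{x:R(x)\in\{s,2s\}\}\ \cup\ \{x:s<R(x)<2s,\ 2h(x)/s-\theta\in\mathbb Z\}.$$

Averaged over $\theta$, the second set has density $2/s$ on $\{s<R<2s\}$. Since $\int_{R/2}^{R}(2/s)\,ds=2\ln 2$,

$$\int_0^\infty\!\!\int_0^1f(Z)\,d\theta\,ds=\Bigl(1+\tfrac12+2\ln2\Bigr)C\le3C.$$

Suppose that $s<R(i)<2s$. The component of $i$ stays in $\{s<R<2s\}$, and $h$ varies by at most $s/2$ on it. Its diameter is thus at most $s$, so $y(S_Z(i))\le y(B(i,s))<1/2$. This holds for $s$ in an interval of length $R(i)/2$. Integrating (6), we obtain $\frac14\sum_iv_iR(i)\le6\,\Phi_pC$.

Finally, the integrand defining $D_i$ is at most $1$ on $[0,R(i)]$ and at most $1/2$ afterwards. The range $[0,3R(i)]$ therefore contributes at most $2R(i)$. Together with (7), this gives $\sum_iv_iD_i\le(48+6)\Phi_pC$, which is (5). □

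## 5. A spectral bound close to $1/\alpha$

An approximation scheme cannot afford the constant factors lost in Section 4. We now choose the hubs so that the load on *every* edge of $T$ grows by a factor of at most $1+\varepsilon$. Nodes will be allocated towards a root. A single root is not suitable when the flows have several centers, so we first split the tree.

### 5.1. Splitting the tree

**Proposition 7.** *There is a set $F$ of edges of $T$ such that the components of $T-F$, called parts, have the following properties.*

(i) *The number $k$ of parts satisfies $k\le2\sigma_k-1$.*

(ii) *If an edge $e\notin F$ splits its part into $P'$ and $P''$, then $4f_e\ge\min\{v(P'),v(P'')\}$.*

**Proof.** All flows $f_e$ are positive. Choose $F$ to maximize

$$\prod_{P\text{ part}}v(P)\Big/\prod_{e\in F}(2f_e).$$

For an edge $e$, let $P'$ and $P''$ be the components of $T-(F\cup\{e\})$ that contain its ends. Adding $e$ to $F\setminus\{e\}$ divides the objective by

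$$\lambda_e=2f_e\left(\frac1{v(P')}+\frac1{v(P'')}\right).$$

Hence $\lambda_e\ge1$ for $e\notin F$, which implies (ii), and $\lambda_e\le1$ for $e\in F$. It follows that

$$\sum_P\phi(P)\le\sum_{e\in F}\lambda_e/2\le(k-1)/2.$$

By (3), $(k+1)/2\le\sigma_k$. □

### 5.2. Selecting the hubs

**Proposition 8.** *If $204\sigma_p\le p<n$, then*

$$\frac{1-p/n}{\alpha}\ \le\ \Pi_p(W,\alpha)\ \le\ \frac{1+204\,\sigma_p/p}{\alpha}.$$

**Proof.** The family of singletons gives $\Phi_p\ge1-p/n$, so the lower bound follows from Proposition 1. For the upper bound, put $\varepsilon=204\sigma_p/p\le1$. We construct a solution with at most $p$ hubs whose cost, even without discount, is at most $(1+\varepsilon)C$.

*Construction.* Take the parts of Proposition 7. Root each part $P$ at a weighted centroid, that is, a node whose removal leaves components of weight at most $v(P)/2$. For a non-root node $u\in P$, define two sets:

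- $X_u$ consists of $u$ and its descendants in $P$;
- $S_u$ is the side containing $u$ when the edge from $u$ to its parent is deleted from the whole tree $T$.

Then $S_u\cap P=X_u$, and the flow on that edge is $\delta(S_u)$. By Proposition 7(ii),

$$v(X_u)\le4\,\delta(S_u).\tag{8}$$

The roots and the ends of the edges of $F$ are *forced* hubs. There are at most $3k-2$ of them. The remaining nodes are examined from the leaves of each part upwards. Let $\Gamma(u)$ be the set of hubs in $X_u\setminus\{u\}$ with no hub strictly between them and $u$. Node $u$ becomes a hub if and only if

$$\Delta_u:=I(S_u)-\sum_{h\in\Gamma(u)}I(S_h)>\varepsilon\,\delta(S_u).\tag{9}$$

Allocate each non-hub node to the nearest hub above it in its part. The small tree consists of $F$ and of one link from each non-root hub to the nearest hub above it.

*Cost.* By the triangle inequality, the cost can only increase if every link is replaced by its path in $T$. An edge $e\in F$ then carries $f_e$. The edge above a non-root hub $u$ carries $\delta(S_u)$.

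The edge above a non-hub node $u$ carries the links of the hubs in $\Gamma(u)$ and the access links of the nodes in $S_u\setminus\bigcup_{h\in\Gamma(u)}S_h$. Its load is

$$\sum_{h\in\Gamma(u)}\delta(S_h)+v(S_u)-\sum_{h\in\Gamma(u)}v(S_h)=\delta(S_u)+\Delta_u\le(1+\varepsilon)\,\delta(S_u).$$

The total cost is therefore at most $(1+\varepsilon)C$.

*Number of hubs.* Let $m$ be the number of hubs, and let $J$ be the set of unforced hubs $h$ with $|\Gamma(h)|\le1$. Consider the rooted forest formed by the hubs inside the parts. Every unforced hub outside $J$ has at least two children in this forest, and every leaf is forced or belongs to $J$. Hence

$$m\le2\,(3k-2+|J|).\tag{10}$$

For a non-root hub $h$ in a part $P$, let $G_h\subseteq X_h$ be the set of nodes allocated to $h$, and put

$$Z_h=S_h\setminus P,\qquad a_h=I(G_h)+2w(G_h,X_h\setminus G_h).$$

If $h\in J$, then $S_h\setminus G_h$ is either empty or equal to $S_{h'}$ for the only $h'\in\Gamma(h)$. Thus $\Delta_h=a_h+2w(G_h,Z_h)$. From (8) and (9),

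$$\varepsilon|J|\le4\sum_{h\in J}\frac{a_h}{v(X_h)}+2\sum_{h\in J}\frac{w(G_h,Z_h)}{\delta(S_h)}.\tag{11}$$

To bound the first sum, define an $n\times n$ matrix $Y$ by

$$Y_{ij}=\frac{\sqrt{v_iv_j}}{v(X_h)}\quad\text{if }i\in G_h\text{ and }j\in X_h\text{ for a non-root hub }h,$$

and $Y_{ij}=0$ otherwise. Its rank is at most $m$. For $g\in\mathbb R^N$ and $i\in G_h$, the $i$th entry of $V^{-1/2}YV^{1/2}g$ is the $v$-weighted average of $g$ over $X_h$, a set that contains $i$.

Any two of the sets $X_h$ are nested or disjoint, so they all occur as blocks in one refining sequence of partitions of $N$. Doob's maximal inequality states that the pointwise maximum of the absolute conditional averages of $g$ along such a sequence has $L^2$ norm at most twice that of $g$ (Doob, 1953). Consequently $\|Y\|\le2$. Summing over non-root hubs,

$$\mathrm{tr}(AYY^{\mathsf T})=\sum_{h,h'}w(G_h,G_{h'})\frac{v(X_h\cap X_{h'})}{v(X_h)\,v(X_{h'})}=\sum_h\frac{a_h}{v(X_h)}.$$

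The last equality holds because the sets $G_{h'}$, for the hubs $h'\in X_h$, partition $X_h$. By (2), the first sum in (11) is at most $4\sigma_m$.

To bound the second sum, note that $w(Z_h,P\setminus X_h)\le\delta(S_h)$. Also, $w(Z_h,X_h)\le v(X_h)\le4\delta(S_h)$ by (8). Hence $w(Z_h,P)\le5\delta(S_h)$. Since the sets $G_h$ are disjoint, the hubs of $P$ that share the same set $Z_h$ contribute at most $5$ in total.

The set $Z_h$ is determined by the edges of $F$ with an end in $X_h$, and these edge sets are nested or disjoint within each part. A part incident with $q$ edges of $F$ therefore gives at most $2q$ distinct nonempty sets $Z_h$. Over all parts there are at most $4(k-1)$, so the second sum is at most $20(k-1)$.

Since $k\le m$, Proposition 7(i) gives $k<2\sigma_m$. Then (11) yields $\varepsilon|J|\le16\sigma_m+40(k-1)<96\sigma_m$. By (10),

$$m<12\sigma_m+192\sigma_m/\varepsilon\le204\sigma_m/\varepsilon=p\,\sigma_m/\sigma_p.$$

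Thus $\sigma_m/m>\sigma_p/p$. As this quotient is nonincreasing in its index, $m<p$. □

If $W$ has rank at most $r$, then $\sigma_p\le\mathrm{rank}(w)\le 2r$. In that case $\lceil408r/\varepsilon\rceil$ hubs, or $n$ if this is smaller, come within a factor $1+\varepsilon$ of the best spanning tree when $\alpha=1$ and $\varepsilon\le1$. Proposition 2 shows that $\Omega(r/\varepsilon)$ hubs can be necessary for small $\varepsilon$.

## 6. Approximation schemes

### 6.1. A fixed number of hubs

After the small tree has been guessed, the allocation problem remains. We convexify it using the allocation of a few sampled nodes, and then round independently. This strategy is close to that of Guruswami and Sinop (2011), and the sampling step is the leverage score regression of Drineas et al. (2006). The triangle inequality is not needed here.

**Proposition 9.** *Let the costs be nonnegative and symmetric, let $0<\varepsilon\le1/3$, and let $r$ be the number of eigenvalues of $A$ greater than $\varepsilon$. A solution of cost at most $(1+4\varepsilon)\mathrm{Opt}_p$ can be found in time $n^{O(p+r^2+r/\varepsilon)}$ times a polynomial in the input size.*

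**Proof.** We enumerate all hub sets and small trees, so assume that those of an optimal solution are given. Consider fractional allocations $x_{ih}\ge0$ with $\sum_hx_{ih}=1$ and $x_{hh}=1$. For $e\in\tau$, let $x^e_i$ be the fraction of node $i$ allocated to a fixed side of $e$. Put $\xi^e=V^{1/2}x^e$ and

$$Q_e(x)=\sum_{i,j}w_{ij}x_i^e(1-x_j^e)=\sum_iv_ix_i^e-(\xi^e)^{\mathsf T}A\xi^e.$$

For integer $x$, we have $Q_e(x)=\delta(S_e)$. If the nodes are allocated independently according to a fractional $x$, the expectation of $\delta(S_e)$ is at most $Q_e(x)$.

Let the columns of the $n\times r$ matrix $U$ be orthonormal eigenvectors for the eigenvalues greater than $\varepsilon$. Given vectors $\beta^e\in\mathbb R^r$, consider the program

$$\min_x\ \sum_{i,h}v_ic_{ih}x_{ih}+\alpha\sum_{e\in\tau}c_e\Bigl(Q_e(x)+\|U^{\mathsf T}\xi^e-\beta^e\|^2+\varepsilon\|\xi^e-U\beta^e\|^2\Bigr).\tag{12}$$

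It is convex, because $UU^{\mathsf T}+\varepsilon\,\mathrm{Id}-A$ is positive semidefinite. The method of conditional expectations rounds its solution to an allocation whose cost is at most the value of (12).

Now let $x$ be the optimal integer allocation, and write $\xi^e=U\gamma^e+g^e$ with $U^{\mathsf T}g^e=0$. Then

$$\delta(S_e)=(\xi^e)^{\mathsf T}(\mathrm{Id}-A)\xi^e\ge(1-\varepsilon)\|g^e\|^2.$$

The two penalty terms of $e$ in (12) add up to $(1+\varepsilon)\|\gamma^e-\beta^e\|^2+\varepsilon\|g^e\|^2$. Suppose that

$$\sum_ec_e\|\gamma^e-\beta^e\|^2\le\varepsilon\sum_ec_e\|g^e\|^2.\tag{13}$$

Then the value of (12) is at most $\bigl(1+\varepsilon\frac{2+\varepsilon}{1-\varepsilon}\bigr)\mathrm{Opt}_p\le(1+3.5\varepsilon)\mathrm{Opt}_p$.

It remains to find vectors satisfying (13). Let $u_i\in\mathbb R^r$ be the $i$th row of $U$. Draw $s=\lceil16r(r+1/\varepsilon)\rceil$ nodes independently, with probabilities $q_i=\|u_i\|^2/r$. With sums taken over the sample, put

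$$L=\frac1s\sum\frac{u_iu_i^{\mathsf T}}{q_i},\qquad \hat g^e=\frac1s\sum\frac{u_ig_i^e}{q_i},\qquad \beta^e=L^{-1}\,\frac1s\sum\frac{u_i\xi_i^e}{q_i}=\gamma^e+L^{-1}\hat g^e,$$

the last whenever $L$ is invertible. We have $\mathbb EL=\mathrm{Id}$ and $\mathbb E\hat g^e=0$. By independence,

$$\mathbb E\|L-\mathrm{Id}\|_F^2\le r^2/s,\qquad\mathbb E\|\hat g^e\|^2\le r\|g^e\|^2/s.$$

By Markov's inequality, with probability at least $1/2$ both $\|L-\mathrm{Id}\|\le1/2$ and $\sum_ec_e\|\hat g^e\|^2\le\frac\varepsilon4\sum_ec_e\|g^e\|^2$. Then $\|L^{-1}\|\le2$, and (13) holds.

The vectors $\beta^e$ depend only on the sample and on the hubs to which its nodes are allocated. We enumerate these at most $(np)^s$ possibilities and keep the best solution found.

Finally, exact eigenvectors are not required. Program (12) depends rationally on the data and on a basis of the column space of $V^{-1/2}U$. Replace this space by a rational approximation with error $\eta$. Convexity is restored by increasing $\varepsilon$ in (12) by $O(\eta)$, and the lower bound on $\delta(S_e)$ changes by $O(\eta)v(N)$. Each $\delta(S_e)$ is at least the smallest positive flow, so polynomially many bits keep the loss within the margin between $3.5\varepsilon$ and $4\varepsilon$. □

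### 6.2. Overall solution algorithm

**Proposition 10.** *Consider a class of flow matrices, with connected graphs of flows, such that for each $\varepsilon>0$ at most $r(\varepsilon)$ eigenvalues of $A$ exceed $\varepsilon$. On this class, the metric THLP with $\alpha=1$ and $p$ part of the input has a PTAS. In particular, so does the metric OCSTP. If $w$ has at most $r$ positive eigenvalues, the running time is $n^{O(r^2+r/\varepsilon)}$ times a polynomial in the input size.*

**Proof.** Fix $\varepsilon\le1/3$ and let $q=\lceil408\,r(\varepsilon/408)/\varepsilon\rceil$. If $p\le q$, apply Proposition 9. Otherwise $q<n$ and

$$\sigma_q\le r(\varepsilon/408)+q\varepsilon/408\le q\varepsilon/204.$$

Proposition 8 then gives $\mathrm{Opt}_q\le(1+\varepsilon)\mathrm{Opt}_n\le(1+\varepsilon)\mathrm{Opt}_p$. Apply Proposition 9 with $q$ hubs, and turn any $p-q$ further nodes into hubs. The resulting cost is at most $(1+\varepsilon)(1+4\varepsilon)\mathrm{Opt}_p$.

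The OCSTP is the case $p=n$. For the last statement, $A$ and $w$ have the same number of positive eigenvalues, so we may take $r(\cdot)=r$. □

Two families of flows satisfy the hypothesis.

- **Bounded rank.** This includes sums of a bounded number of product matrices, and arbitrary flows from a bounded number of sources. The diagonal of $W$ plays no role in the OCSTP, so it also includes uniform, product, sum and source–destination flows. Connectivity is no restriction here. Adding a sufficiently small constant to all flows raises the rank by at most one and changes all costs negligibly.
- **Dense flows.** If $w_{ij}\le\kappa\,v_iv_j/v(N)$ for all $i,j$ and a fixed $\kappa$, then $\sum_t\mu_t^2=\sum_{i,j}w_{ij}^2/(v_iv_j)\le\kappa$. Hence $r(\varepsilon)\le\kappa/\varepsilon^2$. This includes gravity flows $W_{ij}=m_im_j\theta_{ij}$ with arbitrary positive masses and arbitrary factors $\theta_{ij}\in[\kappa^{-1/2},1]$. It also includes $0$–$1$ flows in which every node communicates with a fixed positive fraction of the others.

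## 7. Conclusions and further research

We have shown that, for metric costs and a connected graph of flows, the worst-case loss from limiting a tree of hubs to $p$ hubs is determined up to a constant factor by the normalized cuts of that graph. When $\sigma_p/p$ is small, the loss is essentially at most $1/\alpha$, the factor caused by the undiscounted access links. This leads to approximation schemes for flows of bounded rank and for dense flows.

Several questions remain open. Our constants are large, so the bounds give orders of magnitude and not practical numbers of hubs, and no computational experiments are reported. The spectral condition of Proposition 8 is sufficient for a price close to $1/\alpha$, but we have not characterized when this happens. Finally, for $\alpha<1$ our approximation scheme requires $p$ to be fixed, and the best ratio attainable for variable $p$ on these classes of flows is not determined here.

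## References

Archer, A., Rajagopalan, R., Shmoys, D.B., 2003. Lagrangian relaxation for the $k$-median problem: New insights and continuity properties. In: Proceedings of ESA 2003, pp. 31–42.

Barak, B., Raghavendra, P., Steurer, D., 2011. Rounding semidefinite programming hierarchies via global correlation. In: Proceedings of FOCS 2011, pp. 472–481.

Bárány, I., Edmonds, J., Wolsey, L.A., 1986. Packing and covering a tree by subtrees. Combinatorica 6, 221–233.

Contreras, I., Fernández, E., Marín, A., 2009. Tight bounds from a path based formulation for the tree of hub location problem. Computers and Operations Research 36, 3117–3127.

Contreras, I., Fernández, E., Marín, A., 2010. The Tree of Hubs Location Problem. European Journal of Operational Research 202, 390–400.

Daneshgar, A., Javadi, R., 2012. On the complexity of isoperimetric problems on trees. Discrete Applied Mathematics 160, 116–131.

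Doob, J.L., 1953. Stochastic Processes. Wiley, New York.

Drineas, P., Mahoney, M.W., Muthukrishnan, S., 2006. Sampling algorithms for $\ell_2$ regression and applications. In: Proceedings of SODA 2006, pp. 1127–1136.

Fan, K., 1949. On a theorem of Weyl concerning eigenvalues of linear transformations I. Proceedings of the National Academy of Sciences 35, 652–655.

Gupta, A., 2001. Steiner points in tree metrics don't (really) help. In: Proceedings of SODA 2001, pp. 220–227.

Guruswami, V., Sinop, A.K., 2011. Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives. arXiv:1104.4746.

Hu, T.C., 1974. Optimum communication spanning trees. SIAM Journal on Computing 3, 188–195.

Kuroki, Y., Matsui, T., 2018. A constant-ratio approximation algorithm for a class of hub-and-spoke network design problems and metric labeling problems: Star metric case. arXiv:1803.06114.

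Lee, J.R., Oveis Gharan, S., Trevisan, L., 2014. Multiway spectral partitioning and higher-order Cheeger inequalities. Journal of the ACM 61 (6), Article 37.

Martins de Sá, E., de Camargo, R.S., de Miranda, G., 2013. An improved Benders decomposition algorithm for the tree of hubs location problem. European Journal of Operational Research 226, 185–202.

Ravelo, S.V., Ferreira, C.E., 2015. PTAS's for some metric $p$-source communication spanning tree problems. In: Proceedings of WALCOM 2015.

Ravelo, S.V., Ferreira, C.E., 2017. A PTAS for the metric case of the minimum sum-requirement communication spanning tree problem. Discrete Applied Mathematics 228, 158–175.

Ravelo, S.V., Ferreira, C.E., 2019. A PTAS for the metric case of the optimum weighted source–destination communication spanning tree problem. Theoretical Computer Science 771, 9–22.

Shi, J., Malik, J., 2000. Normalized cuts and image segmentation. IEEE Transactions on Pattern Analysis and Machine Intelligence 22, 888–905.

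Wu, B.Y., Chao, K.-M., Tang, C.Y., 2000a. A polynomial time approximation scheme for optimal product-requirement communication spanning trees. Journal of Algorithms 36, 182–204.

Wu, B.Y., Lancia, G., Bafna, V., Chao, K.-M., Ravi, R., Tang, C.Y., 2000b. A polynomial-time approximation scheme for minimum routing cost spanning trees. SIAM Journal on Computing 29, 761–778.
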